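# Spurious skill under the Nash-Sutcliffe loss

Claude

*Autonomous unpublished manuscript*

**Abstract**: A positive Nash-Sutcliffe efficiency (NSE), averaged over many time series, is read as evidence that a model can tell high values from low ones. We ask how large the expected NSE can be when all $d$ observations of a series have the same distribution. The answer is $1/2$: no forecast exceeds this value under any dependence, and it is approached as $d$ grows. More generally, if all $k$-dimensional marginal distributions coincide, the optimal bound converges to $(k+1)^{-2}$ for even $k$ and to $((k+1)\cos(\pi/(2k+2)))^{-2}$ for odd $k$. For identical marginals we also obtain the sharp bound $(R-1)^2/(2R(R+1))$ when sample variances differ by at most a factor $R$, and the sharp inequality $\mathbb P(\mathrm{NSE}\ge s)\le 1/(1+s)$. Strict stationarity does not prevent spurious skill, although for each fixed stationary process it vanishes as the record grows. These results identify $1/2$ as the distribution-free no-skill level of the average NSE.

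## 1. Introduction

Skill scores are popular because their values appear to need no context: 1 is perfect, and 0 is what can be achieved without knowledge. The second statement is a claim about probability. For the NSE averaged across series it is false, even without seasonality, trend or overfitting.

### 1.1 A practical example: Forecasting a recession blindly

A river floods every 45 days. Its flow is $M$ on the day of the flood and $44,43,\dots,1$ on the following days. We observe 30-day records that start at a uniformly random point of the cycle. All 30 days have the same distribution, so the mean forecast is flat and never has positive NSE.

Now issue the forecast $(37,36,\dots,8)$ for every record. It does well on the third of the records that contain no flood. On the others, the flood dominates both the error and the variance, so the NSE is close to 0 however wrong the forecast is. As $M\to\infty$, the expected NSE tends to about $0.227$ (eq. (A.6)).

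### 1.2 The NSE and the Nash-Sutcliffe functional

For $y\in\mathbb R^d$, $d\ge2$, let $\mu(y)$ be the sample mean and let $V(y)=\sum_i(y_i-\mu(y))^2$. The efficiency of a forecast $z\in\mathbb R^d$ is (Nash and Sutcliffe 1970)

$$\mathrm{NSE}(z,y)=1-\|z-y\|^2/V(y). \tag{1.1}$$

Let $Y$ be a random vector with distribution $F$, and assume throughout that $V(Y)>0$ almost surely. Tyralis and Papacharalampous (2026) showed that, under integrability conditions, the expected NSE is uniquely maximized by the Nash-Sutcliffe functional

$$z^*(F)=\mathbb E[Y/V(Y)]\big/\mathbb E[1/V(Y)]. \tag{1.2}$$

They also introduced a regression method that estimates it. We study the value of the maximum,

$$A(F)=\sup_{z\in\mathbb R^d}\mathbb E[\mathrm{NSE}(z,Y)]\in[-\infty,1]. \tag{1.3}$$

### 1.3 Problem formulation and contributions

Unlike the component-wise mean, the functional (1.2) depends on the whole joint distribution. It can therefore distinguish time steps that have the same mean, the same quantiles and the same exceedance probabilities. We call the resulting skill *spurious*. How large can it be, and how much of it survives when pairs, triples and larger groups of time steps are also indistinguishable? Our contributions are as follows:

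(i) In Section 4.1, we prove that the largest spurious skill is $1/2$.

(ii) In Sections 4.2 and 4.3, we give the sharp bounds for series of comparable variability and for exceedance probabilities of the NSE.

(iii) In Section 4.4, we solve the problem, as $d\to\infty$, for marginals of every order $k$. The constants are $1/2,\ 1/9,\ 1/(8+4\sqrt2),\ 1/25,\dots$

(iv) In Section 5, we show that spurious skill vanishes asymptotically for every stationary process, without moment or mixing assumptions, but not uniformly over processes.

### 1.4 Manuscript structure

Section 2 reviews related work and Section 3 collects background. Sections 4 and 5 state the results, and Section 6 applies them to regression and testing. Sections 7 and 8 contain the discussion and conclusions. The theorems are proved in Appendix A.

## 2. Literature review

### 2.1 Statistical and machine learning literature

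Murphy (1973) showed that skill scores can reward hedging, and Gneiting (2011) described how outcome-dependent weights change the optimal forecast. Tyralis and Papacharalampous (2026), the closest earlier work, applied Gneiting's theorem to obtain eq. (1.2). Pohle et al. (2026) showed that averages of relative scores distort incentives and favour the baseline forecast. The effect studied here works against the baseline. Ni et al. (2026) analysed a different artefact, caused by reusing reference observations in rank scores. To our knowledge, no sharp bound on $A(F)$ under marginal constraints has been given before.

Section 4.4 uses the polynomial method for distributions with prescribed low-order marginals (Linial and Nisan 1990; Peled et al. 2011; Bogdanov et al. 2016). Both the use of Chebyshev polynomials and the construction of dual measures on their extrema come from that literature; see in particular Bun and Thaler (2015). Lemma 1 is related to lower bounds on total variation in terms of means and variances (Nishiyama 2022).

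### 2.2 Geosciences literature

Gandin and Murphy (1992) call a score equitable if all constant and random forecasts have the same expected score. Hogan et al. (2010) introduced an asymptotic version, and Taggart and Loveday (2026) characterized the optimal forecasts of a broad class of equitable scores. False skill is known to arise when the climatology varies over seasons or locations (Hamill and Juras 2006; Schaefli and Gupta 2007). Our assumptions exclude this mechanism. Moriasi et al. (2007) recommended $\mathrm{NSE}>0.5$ as a criterion of satisfactory performance, on empirical grounds.

## 3. Theoretical background

### 3.1 Distributions with identical marginals

**Definition 1**: The vector $Y$ is *$k$-wise exchangeable* if $(Y_{i_1},\dots,Y_{i_k})$ has the same distribution for every ordered choice of $k$ distinct indices. We write $C_k(d)$ for the supremum of $A(F)$ over all $k$-wise exchangeable distributions on $\mathbb R^d$.■

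The case $k=1$ means identical marginals, and $k=d$ is ordinary exchangeability. For a forecast computed from predictors, our results apply to the conditional distribution of $Y$ given the forecast.

### 3.2 Elementary properties of the NSE

Write $x_+=\max(x,0)$. A flat forecast has $\mathrm{NSE}\le0$, so upper bounds need only be proved for non-constant $z$. The NSE and Definition 1 are unchanged when $z$ and $Y$ are shifted and rescaled together. Since $V(y)=\|y\|^2-d\mu(y)^2\le\|y\|^2$, eq. (1.1) gives

$$\mathrm{NSE}(z,y)=\frac{2\langle z,y\rangle-\|z\|^2-d\mu(y)^2}{V(y)},\qquad \mathrm{NSE}(z,y)\le\frac{2\langle z,y\rangle-\|z\|^2}{\|y\|^2}. \tag{3.1}$$

For every index set $I$,

$$2\sum_{i\in I}z_iy_i-1\le\Big(\sum_{i\in I}z_iy_i\Big)^2\le\|y\|^2\sum_{i\in I}z_i^2. \tag{3.2}$$

Finally, large observations mask forecast errors. For fixed $z,y$ and $h\neq0$,

$$\lim_{M\to\infty}\mathrm{NSE}(z,y+Mh)=\begin{cases}0,&\text{if }\mu(h)=0,\\ -H/(d-H),&\text{if }h\in\{0,1\}^d\text{ has }H<d\text{ ones.}\end{cases} \tag{3.3}$$

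### 3.3 Chebyshev polynomials

The Chebyshev polynomial $T_m$ is defined by $T_m(\cos\theta)=\cos m\theta$. It satisfies $T_m'(1)=m^2$. On $[-1,1]$ we have $|T_m|\le1$ and $|T_m''|\le m^2(m^2-1)/3$ (Rivlin 1990).

## 4. The largest spurious skill

### 4.1 Identical one-dimensional marginals

Let $F_i$ be the distribution function of $Y_i$, and let $\delta(F)=\max_{i,j}\sup_x|F_i(x)-F_j(x)|$.

**Theorem 1** (Proof A.1): For every distribution $F$ and every forecast $z$,

$$\mathbb E[\mathrm{NSE}(z,Y)_+]\le\frac{1+\delta(F)}{2}. \tag{4.1}$$

For each value of $\delta(F)$, there are distributions for which $A(F)$ approaches this bound as $d\to\infty$. Moreover,

$$\frac12-\frac1{2(d-1)}\le C_1(d)\le\frac12. \tag{4.2}$$

Spurious skill is thus possible for every $d\ge3$. For a year of daily values, its supremum lies between $0.498$ and $0.5$. The upper bound holds even if negative efficiencies are replaced by 0 before averaging.

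### 4.2 Series of comparable variability

The distributions that approach $1/2$ mix series with very different variances. The next theorem gives the exact effect of limiting this difference.

**Theorem 2** (Proof A.3): Let $Y$ have identical marginals, and suppose that $v\le V(Y)\le Rv$ almost surely for some $v>0$ and $R>1$. Then

$$A(F)\le\frac{(R-1)^2}{2R(R+1)}. \tag{4.3}$$

For every $R$, the bound is approached as $d\to\infty$.

For example, standard deviations that differ by a factor of 2 allow an expected NSE of $0.225$, and a factor of 3 allows $0.356$. The proof combines Theorem 1 with the following inequality.

**Lemma 1** (Proof A.2): Let $Y$ have identical marginals and let $e$ be a unit vector with $\mu(e)=0$. For every random variable $g\in[0,1]$ with $\mathbb E[g\|Y\|^2]<\infty$,

$$\big(\mathbb E[g\langle e,Y\rangle]\big)^2\le(1-\mathbb E[g])\,\mathbb E[g^2\|Y\|^2]. \tag{4.4}$$

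### 4.3 Exceedance probabilities and the median NSE

**Theorem 3** (Proof A.4): If $Y$ has identical marginals, then for every $z$ and $0<s\le1$,

$$\mathbb P(\mathrm{NSE}(z,Y)\ge s)\le\frac1{1+s}. \tag{4.5}$$

Equality is attained whenever $d$ and $sd$ are even integers.

Taking $s=1-2/d$ shows that the median NSE can be arbitrarily close to 1 under identical marginals. The ceiling of Theorem 1 is lost when the average is replaced by the median.

### 4.4 Identical $k$-dimensional marginals

Define

$$\gamma_k=\frac1{\beta_k(k+1)^2},\qquad \beta_k=\begin{cases}1,&k\text{ even},\\ \cos^2\dfrac{\pi}{2(k+1)},&k\text{ odd}.\end{cases} \tag{4.6}$$

**Theorem 4** (Proof A.5): For every $k\ge1$,

$$\lim_{d\to\infty}C_k(d)=\gamma_k. \tag{4.7}$$

Furthermore, for $2\le k\le d$, every $k$-wise exchangeable $Y$ and every $z$ satisfy

$$\mathbb E[\mathrm{NSE}(z,Y)_+]\le\gamma_k+14\big((k+1)^2/d\big)^{1/5}. \tag{4.8}$$

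Table 1. The largest spurious skill in long series.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\gamma_k$ | 0.500 | 0.111 | 0.073 | 0.040 | 0.030 | 0.020 |

Hence agreement of the marginals up to any fixed order does not rule out spurious skill. A forecast consisting of a single peak is asymptotically extremal for every $k$.

### 4.5 Remarks

(i) *Equal means give no protection.* Let $z\ne0$ with $\mu(z)=0$. Let $Y=z$ with probability $1-\varepsilon$, and $Y=-(1-\varepsilon)z/\varepsilon$ otherwise. All components have mean 0, yet the expected NSE of $z$ is $1-\varepsilon/(1-\varepsilon)^2$, which tends to 1 as $\varepsilon\to0$.

(ii) *Full exchangeability gives complete protection.* In that case, the expected NSE is concave and permutation invariant in $z$. Replacing $z$ by its average over permutations, which is flat, shows that $A(F)\le0$.

(iii) *The extremal distributions are admissible.* All our examples have finite support, so the functional (1.2) exists and attains $A(F)$. Adding small, bounded, independent and identically distributed noise produces examples with densities and nearly the same skill.

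## 5. Spurious skill in stationary time series

A strictly stationary process has identical marginals, so $A(F)\le1/2$ for any record taken from it. Stationarity does not improve this constant if the observation times are arbitrary. One additional reading in an equally spaced record is enough to approach it.

**Theorem 5** (Proof A.6): Consider the supremum of $A(F)$ over bounded, nonnegative, stationary ergodic processes.

(i) For the observation times $1,2,4,6,\dots,2d-2$, it is at least $\frac12-\frac d{(d-1)^2}$.

(ii) For the observation times $1,2,\dots,d$, it is at least $\frac14-\frac1{d-1}$.

The processes in Theorem 5 depend on $d$: their floods have a return period comparable to the record length. The next theorem shows that dependence on $d$ is unavoidable.

**Theorem 6** (Proof A.7): Let $(Y_t)$ be strictly stationary, and suppose that records of some length are almost surely non-constant. Let $F^{(d)}$ be the distribution of $(Y_1,\dots,Y_d)$. Then

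$$\limsup_{d\to\infty}A(F^{(d)})\le0. \tag{5.1}$$

## 6. Applications

### 6.1 Nash-Sutcliffe regression with irrelevant predictors

Let $Y$ follow one of our examples with identical marginals. Let the predictor $X$ be independent of $Y$, with a finite nonsingular covariance matrix, and put $\tilde X=(X^{\mathrm T},1)^{\mathrm T}$. Nash-Sutcliffe linear regression is least squares with weights $1/V(Y)$. On independent replicates, its coefficient matrix converges almost surely to

$$\mathbb E[Y\tilde X^{\mathrm T}/V(Y)]\,\big(\mathbb E[\tilde X\tilde X^{\mathrm T}/V(Y)]\big)^{-1}=\begin{bmatrix}0&z^*(F)\end{bmatrix}. \tag{6.1}$$

The equality uses independence and the fact that $\mathbb E[\tilde X^{\mathrm T}]$ is the last row of $\mathbb E[\tilde X\tilde X^{\mathrm T}]$. The limiting model has expected test efficiency $A(F)$, which can be close to $1/2$. Ordinary least squares converges to a flat forecast. Training with the Nash-Sutcliffe loss therefore finds the spurious skill, and an independent test set confirms it.

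### 6.2 A distribution-free test

Consider $n$ independent forecast-observation pairs, whose lengths and distributions may differ. The null hypothesis is that, given the forecast, all time steps of a series have the same distribution. Let $\overline{\mathrm{NSE}}$ be the average efficiency. Theorem 1 and the inequality of Hoeffding (1963), applied to the variables $\mathrm{NSE}_+\in[0,1]$, give

$$\mathbb P\big(\overline{\mathrm{NSE}}\ge\tfrac12+\varepsilon\big)\le e^{-2n\varepsilon^2},\qquad\varepsilon>0. \tag{6.2}$$

With 100 series, an average of $0.623$ is significant at the 5% level. By eq. (4.2) and the law of large numbers, any threshold below $1/2$ is exceeded with probability tending to 1 under some null distribution.

## 7. Discussion

### 7.1 Scope of the results

Our bounds describe worst cases, and we make no claim about the size of the effect in real catchments. Theorems 2 and 6 indicate where to look for it: in collections with very unequal sample variances, and in records that are short relative to the recurrence of extremes.

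Two quantities remain undetermined. One is the exact value of $C_k(d)$ for finite $d$. The other is the optimal constant for long consecutive records of stationary processes, which we have placed between $1/4$ and $1/2$.

### 7.2 Practical guide

(i) An expected NSE of $s>1/2$ certifies discrimination. By eq. (4.1), the conditional marginals given the forecast have $\delta\ge2s-1$ on average.

(ii) A value below $1/2$ certifies discrimination only under further assumptions, such as the variance bound of Theorem 2.

(iii) A high median NSE alone does not certify discrimination.

(iv) Averaging before normalizing, as recommended by Murphy (1973) and Pohle et al. (2026), removes the effect. Under equal means and finite second moments, eq. (3.1) with $\mu(z)=0$ gives $\mathbb E\|z-Y\|^2\ge\mathbb E[V(Y)]$.

## 8. Conclusions

Because the Nash-Sutcliffe functional depends on the joint distribution of a series, it can earn skill from dependence alone. That skill is at most $1/2$ when the marginals coincide, and asymptotically at most $\gamma_k$ when the $k$-dimensional marginals coincide. All these constants are optimal. The threshold $0.5$, familiar as a rule of thumb, thus has an exact meaning for the average NSE.

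## Appendix A Proofs

**Proof A.1** (Theorem 1):

*Upper bound.* For non-constant $z$, the intermediate value theorem gives $c$ with $\sum_i(z_i-c)_+^2=\sum_i(c-z_i)_+^2$. Shift and rescale so that $c=0$ and $\|z\|=1$. Then $\sum_{z_i>0}z_i^2=\sum_{z_i<0}z_i^2=1/2$. Eqs. (3.1) and (3.2), with $I=\{i:z_iy_i>0\}$, give

$$\mathrm{NSE}(z,y)_+\le\sum_iz_i^2\,\mathbb 1\{z_iy_i>0\}.$$

Taking expectations,

$$\mathbb E[\mathrm{NSE}(z,Y)_+]\le\tfrac12\max_i\mathbb P(Y_i>0)+\tfrac12\max_j\mathbb P(Y_j\le0)\le\tfrac12(1+\delta(F)).$$

*Lower bound.* Fix a non-constant $u\in\{-1,1\}^d$ and put $p=(d-2)/(2d-2)$. With probability $p$, let $Y=u$. Otherwise, start from $-u$ and overwrite a uniformly chosen ordered pair of distinct components by $(M,-M)$, where $M>1$.

We have $\mathbb P(Y_i=-u_i)=(1-p)(1-2/d)=p=\mathbb P(Y_i=u_i)$, and each of the values $\pm M$ has probability $(1-p)/d$. The marginals are therefore identical. By eq. (3.3), $\mathbb E[\mathrm{NSE}(u,Y)]\to p$ as $M\to\infty$, which proves eq. (4.2).

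Mixing this distribution with a point mass at $u$ of weight $\delta$ gives $\delta(F)=\delta$. The limiting efficiency is then $\delta+(1-\delta)p$, which tends to $(1+\delta)/2$ as $d\to\infty$.■

**Proof A.2** (Lemma 1):

Let $G$ be the common marginal, and let $a(x)\in[0,1]^d$ have components $a_i(x)=\mathbb E[g\mid Y_i=x]$. Then

$$\mathbb E[g\langle e,Y\rangle]=\int x\,\langle e,a(x)\rangle\,\mathrm dG(x).$$

Every $a\in[0,1]^d$ satisfies $\|a\|^2\le d\mu(a)$. Since $\mu(e)=0$, it follows that

$$\langle e,a\rangle^2\le\|a\|^2-d\mu(a)^2\le\|a\|^2(1-\mu(a)).$$

By the Cauchy-Schwarz inequality, the left side of eq. (4.4) is at most

$$\int(1-\mu(a(x)))\,\mathrm dG(x)\cdot\int x^2\|a(x)\|^2\,\mathrm dG(x).$$

The first factor equals $1-\mathbb E[g]$. The second equals $\sum_i\mathbb E[Y_i^2\,\mathbb E[g\mid Y_i]^2]$, which is at most $\mathbb E[g^2\|Y\|^2]$ by Jensen's inequality.■

**Proof A.3** (Theorem 2):

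*Upper bound.* Normalize so that $v=1$ and $z=te$, with $t>0$, $\|e\|=1$ and $\mu(e)=0$. We may assume $\mathbb E\|Y\|^2<\infty$, since otherwise the expected NSE is $-\infty$. Put

$$V=V(Y),\qquad D=d\mu(Y)^2,\qquad N_t=2t\langle e,Y\rangle-t^2-D.$$

Then $\mathrm{NSE}(te,Y)=N_t/V$ and $\mathbb E[N_t]\le-t^2$. Let $\rho=1/R$ and define $g$ by $1/V=\rho+(1-\rho)g$. Then $0\le g\le1/V\le1$, and

$$\mathbb E[\mathrm{NSE}(te,Y)]\le-\rho t^2+(1-\rho)\,\mathbb E[gN_t]. \tag{A.1}$$

Since $gN_t\le\mathrm{NSE}(te,Y)_+$, Theorem 1 gives $\mathbb E[gN_t]\le1/2$ for every $t$.

For $t\le1$ we improve this bound. Lemma 1, the inequality $2\sqrt{ab}\le a+b$, and $gV\le1$ give

$$2\,\mathbb E[g\langle e,Y\rangle]\le1-\mathbb E[g]+\mathbb E[g^2(V+D)]\le1+\mathbb E[gD].$$

The identity $N_t=t^2N_1+2t(1-t)\langle e,Y\rangle-(1-t^2)D$ then yields

$$\mathbb E[gN_t]\le t^2/2+t(1-t)-(1-t)\,\mathbb E[gD]\le t-t^2/2.$$

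Hence, for $t\le1$, the right side of eq. (A.1) is at most

$$(1-\rho)t-\frac{1+\rho}2t^2\le\frac{(1-\rho)^2}{2(1+\rho)}=\frac{(R-1)^2}{2R(R+1)}. \tag{A.2}$$

For $t>1$ it is at most $-\rho+(1-\rho)/2$, which is the left side of eq. (A.2) at $t=1$.

*Lower bound.* Fix $1<r<R$. Use the distribution with identical marginals from Proof A.1, with $|\sum_iu_i|\le1$ and $M^2=(r-1)d/2$. As $d\to\infty$, the probabilities of its two cases tend to $1/2$ and $\mu(Y)\to0$ uniformly. The pair $(V(Y)/d,\langle u,Y\rangle/d)$ tends uniformly to $(1,1)$ in the first case and to $(r,-1)$ in the second. The variance condition thus holds for large $d$, and eq. (3.1) gives

$$\mathbb E[\mathrm{NSE}(tu,Y)]\to\frac{2t-t^2}2-\frac{2t+t^2}{2r}.$$

At $t=(r-1)/(r+1)$, the limit is $(r-1)^2/(2r(r+1))$. Let $r\uparrow R$.■

**Proof A.4** (Theorem 3):

Normalize so that $\mu(z)=0$ and $\|z\|=1$. Let $g$ be the indicator of $\{\mathrm{NSE}(z,Y)\ge s\}$, and assume $p=\mathbb E[g]>0$. On this event, eq. (3.1) gives $s\|Y\|^2+1\le2\langle z,Y\rangle$, so $1/2\le\|Y\|\le2/s$. Hence $b=\mathbb E[g\|Y\|^2]$ is finite and positive. By Lemma 1,

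$$2\sqrt{sbp}\le sb+p\le2\,\mathbb E[g\langle z,Y\rangle]\le2\sqrt{(1-p)b}.$$

Thus $sp\le1-p$, which is eq. (4.5).

For equality, take $u\in\{-1,1\}^d$ with $\mu(u)=0$. With probability $s/(1+s)$, let $Y=-u$. Otherwise, keep $sd/2$ positive and $sd/2$ negative components of $u$, chosen uniformly, and set the rest to 0. Each $Y_i$ takes each of the values $\pm1$ with probability $s/(1+s)$, so the marginals are identical. The second case has probability $1/(1+s)$ and gives $\mathrm{NSE}(su,Y)=s$.■

**Proof A.5** (Theorem 4):

Theorem 1 covers $k=1$, so let $k\ge2$. Write $m=k+1$, $\beta=\beta_k$ and $\gamma=\gamma_k$.

*Step 1: The extremal polynomial.* Let

$$S(q)=\tfrac12\big(1-T_m(1-2\beta q)\big).$$

Then $0\le S\le1$ on $[0,1]$, $S(0)=0$ and $S'(0)=\beta m^2=1/\gamma$. Also $S(1)=1$, because $1-2\beta$ equals $-1$ for even $k$ and $\cos(k\pi/m)$ for odd $k$. We can therefore write $S(q)=q+q(1-q)Q(q)$, where $Q$ is a polynomial of degree $k-1$.

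For $b\in\{0,1\}$, put $\Phi(b,q)=1+(b-q)Q(q)$. Then

$$\Phi(1,q)=\frac{S(q)}q,\qquad\Phi(0,q)=\frac{1-S(q)}{1-q}, \tag{A.3}$$

with the values at the endpoints given by continuity. In particular, $\Phi\ge0$ for $q\in[0,1]$. Section 3.3 gives $|S''|\le2\beta^2m^4/3$, so Taylor's theorem yields $\gamma\Phi(1,q)\ge1-m^2q/3$ on $[0,1]$.

*Step 2: An inequality for binary vectors.* Let $\xi\in\{0,1\}^d$ be $k$-wise exchangeable and put $q=\mu(\xi)$. The expansion of $\xi_iQ(q)$ contains only products of at most $k$ components. The expectation of each product depends only on its number of distinct indices. Hence $\mathbb E[\xi_iQ(q)]$ is the same for all $i$, and so equals $\mathbb E[qQ(q)]$. This means that $\mathbb E[\Phi(\xi_i,q)]=1$.

By Step 1, $\mathbb 1\{\xi_i=1,q\le\varepsilon\}\le\gamma\Phi(\xi_i,q)+m^2\varepsilon/3$ for every $\varepsilon>0$. Therefore

$$\mathbb P(\xi_i=1,\ q\le\varepsilon)\le\gamma+m^2\varepsilon/3. \tag{A.4}$$

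*Step 3: The upper bound.* Normalize so that $\mu(z)=0$ and $\|z\|=1$. For $\tau>0$, define

$$\xi_i=\mathbb 1\{|Y_i|>\tau\},\qquad W_i=Y_i(1-\xi_i),\qquad U=\langle z,W\rangle.$$

Since $\sum_{i\ne j}z_iz_j=-1$, pairwise exchangeability gives $\mathbb E[U^2]=\mathbb E[W_1^2]-\mathbb E[W_1W_2]\le2\tau^2$.

By eq. (3.1), $\mathrm{NSE}\le0$ if $\|Y\|\le1/2$, and $\mathrm{NSE}\le2\tau$ if $\|Y\|\ge1/\tau$. In the remaining case, at most $\tau^{-4}$ of the $\xi_i$ equal 1, so $q\le\varepsilon:=1/(d\tau^4)$. In that case, eqs. (3.1) and (3.2) with $I=\{i:\xi_i=1\}$ also give $\mathrm{NSE}\le8|U|+\sum_iz_i^2\xi_i$. In all cases,

$$\mathrm{NSE}(z,Y)_+\le2\tau+8|U|+\sum_iz_i^2\,\mathbb 1\{\xi_i=1,\ q\le\varepsilon\}.$$

By eq. (A.4), the expectation is at most $\gamma+(2+8\sqrt2)\tau+m^2/(3d\tau^4)$. The choice $\tau=(m^2/d)^{1/5}$ proves eq. (4.8).

*Step 4: The extremal weights.* For $j=0,\dots,k$, let $b_j=1$ if $j$ is even and $b_j=0$ if $j$ is odd. Given points $0\le r_0<\dots<r_k\le1$ with $r_j\ne b_j$, define probabilities

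$$p_j\propto\Big(|b_j-r_j|\prod_{l\ne j}|r_l-r_j|\Big)^{-1}.$$

Both $b_j-r_j$ and $\prod_{l\ne j}(r_l-r_j)$ have sign $(-1)^j$. The numbers $p_j(b_j-r_j)$ are therefore proportional to the coefficients of the $k$th divided difference at these points. Consequently,

$$\sum_jp_j(b_j-r_j)f(r_j)=0\quad\text{for every polynomial }f\text{ of degree at most }k-1. \tag{A.5}$$

Consider the particular points $q_j=(1-\cos(j\pi/m))/(2\beta)$. They satisfy the conditions above, since $q_0=0$, $q_k<1$ for even $k$, and $q_k=1$ for odd $k$. We have $S(q_j)=1-b_j$, and for odd $k$ also $S'(1)=0$. By eq. (A.3), $\Phi(b_j,q_j)=0$ for $j\ge1$, while $\Phi(b_0,q_0)=1/\gamma$. Eq. (A.5) with $f=Q$ says that $\sum_jp_j\Phi(b_j,q_j)=1$. Hence $p_0=\gamma$ for these points.

*Step 5: A $k$-wise exchangeable binary vector.* For large $d$, choose integers $1=J_0<J_1<\dots<J_k\le d-1$ with $J_j/d\to q_j$. From now on, let $p_j$ be the weights for $r_j=J_j/d$. By continuity, $p_0\to\gamma$.

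Draw $j$ with probability $p_j$ and put $J=J_j$ and $\xi_1=b_j$. Place $J-b_j$ ones uniformly at random among the components $2,\dots,d$, and zeros elsewhere.

Fix $1\le a\le k$ and let $f(J)=\prod_{l=1}^{a-1}(J-l)/(d-l)$. For a set $I$ of $a$ indices containing 1, we have $\mathbb E[\prod_{i\in I}\xi_i]=\mathbb E[\xi_1f(J)]$. The average of $\mathbb E[\prod_{i\in I}\xi_i]$ over all sets of size $a$ is $\mathbb E[(J/d)f(J)]$. These two quantities agree by eq. (A.5). The sets not containing 1 share a common value by symmetry, and it must then equal the average as well. Product moments determine the distribution of a binary vector, so $\xi$ is $k$-wise exchangeable.

*Step 6: Masking.* Let $\eta_1,\dots,\eta_d$ be independent Bernoulli variables with mean $\alpha=d^{-1/2}$, independent of $\xi$. Put $Y_i=\xi_i(1+M\eta_i)$, with $M>0$. Then $Y$ is $k$-wise exchangeable and non-constant. Let $H=\sum_i\xi_i\eta_i$ and $z=(1,0,\dots,0)^{\mathrm T}$. There are three cases.

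(i) If $j=0$ and $H=0$, then $Y=z$ and $\mathrm{NSE}=1$. This has probability $p_0(1-\alpha)$.

(ii) If $j\ge1$ and $H=0$, then $\|z-Y\|^2\le d$ and $V(Y)\ge1/2$, so $\mathrm{NSE}\ge-2d$. This has probability at most $e^{-\alpha J_1}$.

(iii) If $H\ge1$, then by eq. (3.3) the NSE tends to $-H/(d-H)\ge-H/(J+1-H)$ as $M\to\infty$.

Given $J$, the variable $H$ is binomial, and

$$\mathbb E\Big[\frac H{J+1-H}\,\Big|\,J\Big]=\sum_{h=1}^J\binom J{h-1}\alpha^h(1-\alpha)^{J-h}\le\frac\alpha{1-\alpha}.$$

Thus $C_k(d)\ge p_0(1-\alpha)-2de^{-\alpha J_1}-\alpha/(1-\alpha)$. Since $J_1/d\to q_1>0$, the right side tends to $\gamma$. Together with eq. (4.8), this proves eq. (4.7).■

**Proof A.6** (Theorem 5):

A periodic sequence $(x_t)$ shifted by a uniformly random phase is a bounded stationary ergodic process.

(i) Use period $2d-2$. Let $x_t=0$ for even $t$ and $x_t=1$ for odd $t$, except that $x_1=1+M$. Let $z=(1,0,\dots,0)^{\mathrm T}$. For $d-2$ of the even shifts, the record equals $z$. For the other $d$ shifts, it contains the large value exactly once. By eq. (3.3), as $M\to\infty$ the expected NSE tends to

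$$\frac1{2d-2}\Big(d-2-\frac d{d-1}\Big)\ge\frac12-\frac d{(d-1)^2}.$$

(ii) Let $\ell=\lfloor d/2\rfloor$ and use period $N=d+\ell$. Put $x_0=M$ and $x_t=N-t$ for $1\le t<N$. The records starting at $t=1,\dots,\ell$ are linear, with $V=d(d^2-1)/12$. Let $z$ be their average. The record starting at $t$ differs from $z$ by the constant $(\ell+1)/2-t$, so these $\ell$ efficiencies sum to $\ell-\ell(\ell^2-1)/(d^2-1)$.

Each of the other $d$ records contains $M$ exactly once. By eq. (3.3), the expected NSE tends to

$$\frac{\ell(d-\ell)}{d^2-1}-\frac d{(d-1)(d+\ell)}\ge\frac14-\frac1{d-1}. \tag{A.6}$$

Section 1.1 is the case $d=30$.■

**Proof A.7** (Theorem 6):

Let $\mathcal I$ be the invariant $\sigma$-field. Conditioning on an invariant event preserves stationarity, and $A$ is convex under mixtures. It suffices to treat the following two cases separately.

*Case 1: $\mathbb E[Y_1^2\mid\mathcal I]<\infty$ almost surely.* For $0\le t<d$, let $Y^{(t)}=(Y_{t+1},\dots,Y_{t+d})$ and $V_t=V(Y^{(t)})$. The $d\times d$ matrix with rows $Y^{(t)}$ is symmetric, and the forecast $z_i$ is constant along its $i$th column. Summing the errors by columns gives

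$$\sum_{t=0}^{d-1}\|z-Y^{(t)}\|^2=\sum_{i=1}^d\sum_{t=0}^{d-1}(z_i-Y_{t+i})^2\ge\sum_{i=1}^dV_{i-1}\ge d\min_tV_t.$$

The average of the $d$ efficiencies is therefore at most $1-\min_tV_t/\max_tV_t$. By stationarity,

$$A(F^{(d)})\le\mathbb E\big[1-\min\nolimits_tV_t/\max\nolimits_tV_t\big]. \tag{A.7}$$

Let $\sigma^2=\mathrm{Var}(Y_1\mid\mathcal I)$. It is almost surely positive, because the path is constant on $\{\sigma^2=0\}$. Apply Birkhoff's ergodic theorem on each invariant event $\{\mathbb E[Y_1^2\mid\mathcal I]\le K\}$. For $a=1,2$, it gives

$$\max_{l\le2d}\Big|\sum_{t=1}^lY_t^a-l\,\mathbb E[Y_1^a\mid\mathcal I]\Big|=o(d)\quad\text{almost surely}.$$

Hence $V_t/d\to\sigma^2$ almost surely, uniformly in $0\le t<d$. The right side of eq. (A.7) tends to 0 by bounded convergence.

*Case 2: $\mathbb E[Y_1^2\mid\mathcal I]=\infty$ almost surely.* Write $Y=(Y_1,\dots,Y_d)$. Birkhoff's theorem, applied to truncations of $Y_t^2$, gives $\|Y\|^2/d\to\infty$ almost surely. For $e=z/\|z\|$, eq. (3.1) implies $\mathrm{NSE}(z,Y)_+\le\langle e,Y\rangle^2/\|Y\|^2\le1$. Splitting the components at a level $K$ and applying the Cauchy-Schwarz inequality to each part, we obtain

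$$\mathrm{NSE}(z,Y)_+\le\min\Big(1,\frac{2K^2d}{\|Y\|^2}\Big)+2\sum_ie_i^2\,\mathbb 1\{|Y_i|>K\}.$$

The expectation of the right side does not depend on $z$. Thus $\limsup_dA(F^{(d)})\le2\,\mathbb P(|Y_1|>K)$. Let $K\to\infty$.■
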